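\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ncov}{N_{\mathrm{cov}}}
\newcommand{\Ntri}{N_{\mathrm{tri}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}

\title{The Cost of Triangulating a Hybridization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hybridization replaces a nonlinear control system by affine systems with disturbances of size at most $\eps$, one on each simplex of a triangulation. We ask what it costs to forbid the simplices to overlap. In every dimension $n$, we construct a control-affine system with a $\mathcal C^1$ input matrix for which $\eps^{-O(\sqrt n)}$ overlapping simplices suffice, while every triangulation needs $\eps^{-n}$ simplices up to logarithmic factors, as many as a uniform mesh. For a second such system the two exponents are $1$ and at least about $\sqrt n/2$. A gap also occurs with a $\mathcal C^2$ drift and a constant input matrix, and an example shows that it affects the size of the synthesized controllers. In contrast, for a real analytic system, on any domain avoiding the zeros of a certain nonzero analytic function, triangulating costs only a constant factor.
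\end{abstract}

\maketitle

\section{Introduction}

Hybridization methods approximate a nonlinear system by a collection of affine systems with disturbances~\cite{ADG}. The domains of these systems may form a fixed partition of the state space, or they may overlap, as in dynamic hybridization~\cite{DLM,DMT,DT}; see~\cite{Bak} for a discussion of static and dynamic methods. Girard and Martin~\cite{GM} synthesize controllers on a hybridization by steering the state from facet to facet, following~\cite{HCS}, and for this they use a triangulation. Their error estimate shows that $O(\eps^{-n})$ simplices give accuracy $\eps$ in dimension $n$, and $O(\eps^{-n/2})$ when the input matrix is constant. One may hope to do much better with long simplices when the nonlinearity involves few variables at a time.

In this paper, we show that the requirement of a triangulation can by itself defeat this hope. Let $k=\lceil\sqrt n\,\rceil$. Under the smoothness assumptions of~\cite{GM}, we construct a system whose state domain is covered by $O(\eps^{-2k-2})$ simplices of accuracy $\eps$, but for which every triangulation of that accuracy has $\eps^{-n}$ simplices, up to logarithmic factors. With a constant input matrix, the exponents are $k+1$ and $n/2$. A third system has exponent $1$ for covers and at least $n/(2k+1)$ for triangulations, so no function of the first exponent bounds the second in all dimensions. The lower bounds hold for all partitions into convex sets. These systems have finite smoothness. For an analytic system, on a domain that avoids a proper analytic subset, we prove that triangulations are as efficient as covers up to a constant factor.

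The size of optimal meshes has been studied extensively, see~\cite{CSX,Mirebeau} and recently~\cite{BHH}; algorithms that compute lower bounds for given instances are proposed in~\cite{DNL}. The classical asymptotic lower bounds, like Chazelle's bound for convex partitions of polyhedra~\cite{Chazelle}, limit the measure of a single cell. Such arguments apply to covers as well and cannot separate them from partitions. We know of no earlier differentiable map for which the two exponents differ.

Our construction borrows two ideas from query complexity. The AND--OR function has short certificates but full degree~\cite{BdW}, and certificates can be made mutually exclusive by ``cheat sheets''~\cite{ABK,AKK}. We turn the second idea into a family of obstacles that blocks line segments of every direction, and we handle arbitrary convex cells with an oscillatory integral. The analytic result uses Kempf's idea of selecting an optimal degeneration by its norm~\cite{Kempf}, logarithmic limits of semialgebraic sets~\cite{Alessandrini}, and slowly varying metrics~\cite[\S1.4]{Hormander}.

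Section 2 states the problem. Section 3 builds a periodic obstruction, from which Section 4 derives the three systems. Section 5 treats analytic systems. Section 6 gives a control problem in which the gap appears in the size of the controller.

\section{Problem Formulation}

We work with the systems of~\cite{GM}:
$$
\Sigma:\quad \dot x=f(x)+g(x)u,\qquad x\in X,\ u\in U,
$$
with $f$ of class $\mathcal C^2$ and $g$ of class $\mathcal C^1$. Here $X\subseteq\R^n$ is a finite union of compact convex polytopes and $U\subseteq\R^m$ is a compact convex polytope, all with nonempty interior.

\begin{definition}
A set $S$ is {\it $\eps$-flat} if there are matrices $A,B$ and a vector $a$ such that
$$
\forall x\in S,\ \forall u\in U,\quad \|f(x)+g(x)u-Ax-Bu-a\|_\infty\le\eps .
$$
We denote by $\Ncov(\eps)$ the least number of $\eps$-flat full-dimensional simplices whose union is $X$. We denote by $\Ntri(\eps)$ the least number when they must form a triangulation, that is, when any two are disjoint or meet in a common face.
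\end{definition}

Thus $\Ntri(\eps)$ is the size of the smallest hybridization, in the sense of~\cite[Definition 3.2]{GM}, whose disturbance sets lie in $[-\eps,\eps]^n$. On a uniform mesh, \cite[Proposition 3.3]{GM} gives
\begin{equation}\label{eq:uniform}
\Ntri(\eps)=O(\eps^{-n}),\qquad\text{and}\quad \Ntri(\eps)=O(\eps^{-n/2})\ \text{ if $g$ is constant.}
\end{equation}

\begin{problem}
Determine how much larger than $\Ncov(\eps)$ the number $\Ntri(\eps)$ can be.
\end{problem}

\subsubsection*{Notations}
Throughout, $k=\lceil\sqrt n\,\rceil$, $L=\log(1/\eps)$, and $\eps>0$ is sufficiently small. The positive constants $c,C$ may change from line to line and may depend on $n$ and on the system, but not on $\eps$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\B$ for the unit ball of $\R^n$. Periodic means invariant under integer translations. A {\it convex partition} of a set is a finite family of convex bodies with disjoint interiors whose union is that set.

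\section{A Periodic Obstruction}

We first define two periodic sets that a convex partition can separate only by using many cells. We then place between them obstacles that involve few coordinates.

\subsection{Two sets that are hard to separate}

Split $\{1,\dots,n\}$ into at most $k$ nonempty blocks $G_p$ of size at most $k$, and let
$$
\mu(t)=\min_p\max_{i\in G_p}t_i,\qquad t\in\R^n .
$$
For a parameter $\lambda>0$, put $\theta(s)=\dist(s,\Z)^2$ and
$$
H(x)=\mu\big(\cos\lambda\theta(x_1),\dots,\cos\lambda\theta(x_n)\big),\qquad
\psi(x)=\exp\Big(\mathrm i\lambda\sum_{i=1}^n\theta(x_i)\Big).
$$
Given $x$, let $I(x)$ consist of a block attaining the minimum in $H(x)$, together with one maximizing index from each other block. Since $\theta$ is $1$-Lipschitz,
\begin{equation}\label{eq:cert}
|I(x)|\le 2k-1,\qquad |H(y)-H(x)|\le\lambda\max_{i\in I(x)}|y_i-x_i|\quad\text{for all }y\in\R^n .
\end{equation}

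\begin{lemma}\label{lem:osc}
Let $\kappa=\pi^{-n}/4$. If $\lambda$ is large enough, then
\begin{itemize}
\item[(a)] $\big|\int_{[0,1]^n}\mathbf 1_{\{H>0\}}\,\psi\big|\ge3\kappa$;
\item[(b)] $\big|\int_S\psi\big|\le\kappa\vol S$ for every convex body $S$ of diameter at least $1$.
\end{itemize}
\end{lemma}

\begin{proof}
We use van der Corput's estimate~\cite[Chapter VIII]{Stein}: if $|\phi''|\ge1$ on an interval, the integral of $e^{\mathrm i\lambda\phi}$ over it has modulus at most $8\lambda^{-1/2}$.

(a) Apply the estimate on $[-\frac12,\frac12]$ to the nonzero integer multiples of $\theta$. It shows that $\lambda\theta$ becomes equidistributed modulo $2\pi$ as $\lambda\to\infty$. Hence
$$
\int_0^1e^{\mathrm i\lambda\theta}\to0,\qquad \int_0^1\operatorname{sign}(\cos\lambda\theta)\,e^{\mathrm i\lambda\theta}\to\frac2\pi .
$$
With $t_i=\operatorname{sign}\cos\lambda\theta(x_i)$, we have almost everywhere
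$$
\mathbf 1_{\{H>0\}}=\prod_p\Big(1-\prod_{i\in G_p}\frac{1-t_i}2\Big).
$$
This polynomial is multilinear, and the coefficient of $t_1\cdots t_n$ is $\pm2^{-n}$. The integral of each monomial against $\psi$ is a product of $n$ integrals, and it tends to $0$ if a variable is missing. So the integral in (a) tends to $\pm\pi^{-n}$.

(b) Parametrize a segment of length $\ell$ by arc length. It splits into at most $1+n(\ell+1)$ intervals on which $\sum_i\theta(x_i)$ has second derivative $2$. The integral of $\psi$ along the segment therefore has modulus at most $16n\lambda^{-1/2}(\ell+1)$.

Let $S'$ be the orthogonal projection of $S$ along one of its diameters. The Steiner symmetral of $S$ in that direction contains a double cone with base $S'$ and total height at least $1$, so $\vol_{n-1}S'\le n\vol S$. Integrating over the chords parallel to the diameter gives
$$
\Big|\int_S\psi\Big|\le16n\lambda^{-1/2}(\vol S+\vol_{n-1}S')\le16n(n+1)\lambda^{-1/2}\vol S .
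$$
This proves (b) for large $\lambda$.
\end{proof}

Fix such a $\lambda$. As $\{H=0\}$ has measure zero, we can fix $\delta\in(0,1)$ such that $\{|H|<\delta\}\cap[0,1]^n$ has volume at most $\kappa$. Let
$$
Y_-=\{H\le-\delta\},\qquad Y_+=\{H\ge\delta\}.
$$

\begin{proposition}\label{pro:sep}
Consider a convex partition of a box made of $V$ unit cubes of the integer lattice. If no cell meets both $Y_-$ and $Y_+$, there are at least $\kappa V$ cells.
\end{proposition}

\begin{proof}
Let $E$ be the union of the cells that meet $Y_+$. Within the box, $E$ contains $Y_+$ and avoids $Y_-$, so it differs from $\{H>0\}$ by a set of volume at most $\kappa V$. Lemma~\ref{lem:osc}(a) gives $|\int_E\psi|\ge2\kappa V$. Since the cells do not overlap, $\int_E\psi$ is the sum of the integrals over the cells of $E$. By Lemma~\ref{lem:osc}(b), those of diameter at least $1$ contribute at most $\kappa V$ in total. Each of the others has volume at most $1$ and contributes at most $1$.
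\end{proof}

\subsection{Obstacles}

Fix a {\it step}, by which we mean a nondecreasing $\mathcal C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A {\it cutoff} is a periodic or compactly supported function $\R\to[0,1]$ that alternates between the values $0$ and $1$, finitely often on bounded intervals, each transition being an affine reparametrization of the step. For a set of indices $I$, write
$$
D_I(x,\rho)=\{y\in\R^n\mid |y_i-x_i|\le\rho\text{ for all }i\in I\}.
$$

\begin{lemma}\label{lem:obst}
There are finitely many pairwise disjoint closed periodic sets $Z\subseteq\{|H|<\delta\}$, called obstacles, periodic functions $P_Z\ge0$, and $\rho_0\in(0,\frac12)$, such that:
\begin{itemize}
\item[(a)] $P_Z$ is a sum of at most $2k$ cutoffs of single coordinates, and $P_Z\ge1$ outside $Z$;
\item[(b)] every segment from $Y_-$ to $Y_+$ contains a zero of some $P_Z$;
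\item[(c)] for every $x$ there is $I$ with $|I|\le2k+1$ such that $D_I(x,\rho_0)$ meets at most one obstacle, and if it meets $Z$ then $P_Z$ involves only coordinates in $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose one level $h_l$ for each coordinate $l=1,\dots,n$, and $\rho<1/6$ with $1/\rho$ an integer, so that the intervals $[h_l-4\lambda\rho,h_l+4\lambda\rho]$ are disjoint and lie in $(-\delta,\delta)$. For each $l$, choose finitely many points $z^{l,j}$ of $\{H=h_l\}$ such that every point of this set is within $\rho$ of one of them, in the maximum norm and modulo $\Z^n$.

Let $\beta$ be a periodic cutoff equal to $1$ within $2\rho$ of $\Z$ and supported within $3\rho$ of $\Z$. Let $b_{l,j}$ be cutoffs of period $\rho$ that attain the value $1$ and, for fixed $l$, have disjoint supports. To each point $z=z^{l,j}$ we associate
\begin{align*}
Z&=\{x\mid x_l\in\supp b_{l,j}\ \text{ and }\ x_i-z_i\in\supp\beta\text{ for all }i\in I(z)\},\\
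P_Z(x)&=\big(1-b_{l,j}(x_l)\big)+\sum_{i\in I(z)}\big(1-\beta(x_i-z_i)\big).
\end{align*}
By \eqref{eq:cert}, $|H-h_l|\le3\lambda\rho$ on $Z$. So the obstacles lie in $\{|H|<\delta\}$, and obstacles of different levels are disjoint. Those of the same level are disjoint because the supports of the $b_{l,j}$ are. Property (a) is clear.

(b) Let $v$ be the direction of the segment, normalized by $\|v\|_\infty=1$, and choose $l$ with $|v_l|=1$. The segment contains a point $x$ with $H(x)=h_l$, and $x$ is within $\rho$ of some $z=z^{l,j}$ modulo $\Z^n$. The points $x+sv$, $0\le s\le\rho$, satisfy $|H|<\delta$. None of them is an endpoint of the segment, so they all belong to it. At these points the terms of $P_Z$ indexed by $I(z)$ vanish. Their $l$-th coordinate runs through a full period of $b_{l,j}$, so the remaining term vanishes at one of them.

(c) We first find a radius $\rho_x\le\rho$ depending on $x$. If $x$ lies in an obstacle $Z$, let $I$ be the set of at most $2k$ coordinates defining $Z$. Every point of $D_I(x,\rho_x)$ is within $\rho_x$ of $Z$ in the maximum norm, so for small $\rho_x$ this set meets no other obstacle.

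If $x$ lies in no obstacle, start from $I=I(x)$. By \eqref{eq:cert}, $D_I(x,\rho)$ meets obstacles of at most one level $l$. After adding $l$ to $I$ and reducing the radius, it meets at most one obstacle. One of the closed conditions defining that obstacle fails at $x$. After adding the corresponding coordinate and reducing the radius again, it meets none.

Finally, finitely many of the sets $D_I(x,\rho_x/2)$ cover $\R^n/\Z^n$. We take for $\rho_0$ the least of their radii.
\end{proof}

\section{Systems That Are Hard to Triangulate}

We now place rescaled copies of the obstruction in disjoint slabs of the unit cube. Fix a smooth $\eta:\R\to[0,1]$ with $\eta(0)=1$ and $\eta=0$ on $[1,\infty)$, and let
$$
F(x,s)=\sum_Z\eta\big(P_Z(x)+s\big),\qquad s\in[0,1].
$$
The term indexed by $Z$ vanishes for $x\notin Z$. Hence $0\le F\le1$, and $F(\cdot,1)=0$.

Let $\omega$ be a cutoff supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Then $\omega_j(s)=\omega(j(j+1)s-j)$ is supported in $(\frac1{j+1},\frac1j)$. For an integer $r\ge1$, define
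$$
\Phi_r(x)=\sum_{j\ge1}a_j\,F\big(2^jx,\,1-\omega_j(x_1)\big),\qquad a_j=\frac{2^{-rj}}{j}.
$$
The terms have disjoint supports. If the step is $\mathcal C^\infty$, the derivatives of order at most $r$ of the $j$-th term are $O(1/j)$, so $\Phi_r$ is $\mathcal C^r$. For any step, $\Phi_r$ is $\mathcal C^1$ for the same reason.

\begin{proposition}\label{pro:lower}
Suppose that $\Phi_r$ is within $\eps$ of an affine function on each cell of a convex partition of $[0,1]^n$. Then there are at least $c\,\eps^{-n/r}L^{-n-2}$ cells.
\end{proposition}

\begin{proof}
Let $j$ be the largest index with $a_j>2\eps$. Then $j=O(L)$ and $2^j\ge c(\eps L)^{-1/r}$. The part of the cube where $\omega_j(x_1)=1$ contains a box made of $V\ge c\,2^{jn}/j^2$ dyadic cubes of side $2^{-j}$. Restrict the partition to this box and dilate it by $2^j$. On each resulting cell, $F(\cdot,0)$ is within $\eps/a_j<\frac12$ of an affine function.

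No such cell contains a segment from $Y_-$ to $Y_+$. Indeed, $F(\cdot,0)$ vanishes at both ends of such a segment, and it equals $1$ at some point of it by Lemma~\ref{lem:obst}(b). Proposition~\ref{pro:sep} therefore gives at least $\kappa V$ cells.
\end{proof}

Overlapping simplices can be far fewer.

\begin{proposition}\label{pro:upper}
\begin{itemize}
\item[(a)] Let the step be $\mathcal C^\infty$ and $q=\min(r,2)$. Then $[0,1]^n$ is a union of $O(\eps^{-(2k+2)/q})$ simplices on each of which $\Phi_r$ is within $\eps$ of a polynomial of degree less than $q$.
\item[(b)] For a suitable step and $r=2k+1$, the cube $[0,1]^n$ is a union of $O(\eps^{-1}L^{n+1})$ simplices on each of which $\Phi_r$ is within $\eps$ of a constant.
\end{itemize}
\end{proposition}

\begin{proof}
It is enough to obtain accuracy $O(\eps)$ with polytopes that have a bounded number of facets. Let $j_\eps=O(L)$ be the first index with $a_j\le\eps$. On the box $\{x_1\le1/j_\eps\}$ we have $0\le\Phi_r\le\eps$, so it remains to cover $\{x_1>1/j_\eps\}$. When $1/s$ is an integer, call {\it $(I,s)$-box} a subset of the cube obtained by confining each coordinate in $I$ to an interval of the grid $s\Z$.

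(a) For $j<j_\eps$ we have $2^{-j}>\eps^{1/r}\ge\eps^{1/q}$. So we can choose $s$ of order $\eps^{1/q}$ with $s\le\rho_02^{-j}$ for all these $j$. Let $x_1>1/j_\eps$. Since $s=o(j_\eps^{-2})$, the interval $[x_1-s,x_1+s]$ meets the support of at most one $\omega_j$, and then $j<j_\eps$. Let $I$ consist of the index $1$ and, if there is such a $j$, of the indices given by Lemma~\ref{lem:obst}(c) at $2^jx$.

On an $(I,s)$-box containing $x$, the function $\Phi_r$ depends only on the coordinates in $I$. Taylor's formula in these coordinates gives accuracy $O(s^q)=O(\eps)$. There are at most $2^ns^{-2k-2}$ boxes with $|I|\le2k+2$.

(b) Take a Cantor set in $[0,1]$ whose $\nu$-th generation has $2^\nu$ intervals of length $2^{-2^\nu}$. Let $p$ be the primitive, vanishing at $0$, of the associated Cantor function, extended by $0$ and $1$. Then $p$ is $\mathcal C^1$, is $1$-Lipschitz, and is affine on every gap. It is therefore within $\eps$ of a piecewise affine function with $O(L)$ pieces. We use the step $t\mapsto p(2t)-p(2t-1)$. Every fixed cutoff then has the same property on intervals of length $1$.

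Fix $j<j_\eps$. By Lemma~\ref{lem:obst}(c), the slab $\{\frac1{j+1}\le x_1\le\frac1j\}$ is covered by its intersections with $O(2^{j(2k+1)})$ boxes of type $(I,s)$, where $s=2^{-j}/\lceil1/\rho_0\rceil$, on each of which $\Phi_r$ is zero or equals
$$
a_j\,\eta\big(P_Z(2^jx)+1-\omega_j(x_1)\big)
$$
for one obstacle $Z$, with $P_Z$ involving only coordinates in $I$. The argument of $\eta$ is a bounded sum of functions of one variable. Cutting each coordinate at $O(L)$ points gives $O(L^n)$ boxes on which it is within $O(\eps)$ of an affine function. Slice each of them along levels of this affine function spaced $\eps/a_j$ apart. This gives $O(a_j/\eps)$ polytopes with at most $2n+2$ facets, on which $\Phi_r$ varies by $O(\eps)$. As $2^{j(2k+1)}a_j\le1$, the total over $j<j_\eps$ is $O(\eps^{-1}L^{n+1})$.
\end{proof}

\begin{theorem}\label{th:gap}
Let $X=[0,1]^n$, $U=[-1,1]$ and $k=\lceil\sqrt n\,\rceil$.
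\begin{itemize}
\item[(i)] There is a system with $f=0$ and $g\in\mathcal C^1$ such that
$$
\Ncov(\eps)\le C\eps^{-2k-2},\qquad \Ntri(\eps)\ge c\,\eps^{-n}L^{-n-2}.
$$
\item[(ii)] For each integer $r\ge2$, there is a system with $f\in\mathcal C^r$ and $g$ constant such that
$$
\Ncov(\eps)\le C\eps^{-k-1},\qquad \Ntri(\eps)\ge c\,\eps^{-n/r}L^{-n-2}.
$$
\item[(iii)] There is a system with $f=0$ and $g\in\mathcal C^1$ such that
$$
\Ncov(\eps)\le C\eps^{-1}L^{n+1},\qquad \Ntri(\eps)\ge c\,\eps^{-n/(2k+1)}L^{-n-2}.
$$
\end{itemize}
The systems do not depend on $\eps$, and the lower bounds hold for all convex partitions into $\eps$-flat cells.
\end{theorem}

\begin{proof}
Let $e_1$ be the first basis vector. Take $g=\Phi_1e_1$ in (i), and $f=\Phi_re_1$, $g=e_1$ in (ii), both with a $\mathcal C^\infty$ step. In (iii), take $g=\Phi_{2k+1}e_1$ with the step of Proposition~\ref{pro:upper}(b). The upper bounds follow from Proposition~\ref{pro:upper}. Setting $u=1$ shows that, on an $\eps$-flat set, the relevant function $\Phi$ is within $\eps$ of an affine function. The lower bounds follow from Proposition~\ref{pro:lower}.
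\end{proof}

In case (i), and in case (ii) with $r=2$, no triangulation improves on \eqref{eq:uniform} by more than a power of $L$. In the same cases, overlapping simplices save a power of $\eps$ as soon as $n>2k+2$, that is, for $n=9$ and all $n\ge11$.

\section{Analytic Systems}

We now assume that $f$ and $g$ are real analytic near the closure of a bounded connected open set $\Omega$. We shall select at each point a flat ellipsoid of nearly maximal volume, show that neighboring ellipsoids are comparable, and build a triangulation from them.

\subsection{Flat ellipsoids}

Write
$$
\varphi(x,y)=\big(f(x+y)-f(x)-Df(x)y,\ g(x+y)-g(x)\big)=\sum_{j\ge1}\varphi_j(x,y),
$$
where $\varphi_j$ is homogeneous of degree $j$ in $y$, with symmetric tensor $J_j(x)$. For an integer $d$, let $J(x)=(J_1(x),\dots,J_d(x))$. For any such tuple $J$ and any $n\times n$ matrix $T$, let
$$
e(J,T)^2=\sum_{j=1}^d\|J_j(T\cdot,\dots,T\cdot)\|_F^2 .
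$$
This quantity is unchanged when $T$ is multiplied on the right by an orthogonal matrix. It satisfies $s^de(J,T)\le e(J,sT)\le s\,e(J,T)$ for $0\le s\le1$.

\begin{lemma}\label{lem:jet}
There are $d$, $r_0\in(0,1]$ and $C$ such that, for $x\in\overline\Omega$ and $\|T\|\le r_0$:
\begin{itemize}
\item[(a)] if $x+T\B$ is $\eps$-flat, then $e(J(x),T)\le C\eps$;
\item[(b)] if $e(J(x),T)\le\eps$, then $x+T\B$ is $C\eps$-flat, and $e(J(x'),T)\le C\eps$ for all $x'\in x+\frac12T\B$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $U$ is bounded with nonempty interior, a set is $O(\eps)$-flat exactly when, on this set, $f$ is within $O(\eps)$ of an affine map and $g$ is within $O(\eps)$ of a constant.

The ring of convergent power series at $(x_0,0)$ is Noetherian, so the ideal generated by the components of all the $\varphi_j$ is generated by finitely many of them. By Krull's intersection theorem, it contains the components of $\varphi$. By compactness of $\overline\Omega$, there are $d,r_0,C$ such that $\|\varphi(x,y)\|\le C\sum_{j\le d}\|\varphi_j(x,y)\|$ for $x\in\overline\Omega$ and complex $y$ with $\|y\|\le r_0$. Thus $y\mapsto\varphi(x,Ty)$ is bounded by $Ce$ on the complex unit ball, where $e=e(J(x),T)$. This bound and Cauchy's estimates give (b).

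For (a), let $s\le\frac12$. By Cauchy's estimates, the terms of degree greater than $d$ of $\varphi(x,Ty)$ sum to at most $Cs^{d+1}e$ on $s\B$. By equivalence of norms on polynomials, the other terms have supremum at least $cs^de$ on $s\B$. This remains true after subtracting an affine map from the first component and a constant from the second. For a small fixed $s$, we obtain $e\le C\eps$.
\end{proof}

Let $\mathcal A$ be the set of $(J,\eps,\sigma)$, with $\eps\in(0,1)$ and $\sigma\in(0,1]^n$, such that $e(J,R\diag\sigma)\le\eps$ for some orthogonal $R$. Membership is preserved when entries of $\sigma$ decrease. By the Tarski--Seidenberg theorem~\cite{BCR}, $\mathcal A$ is described by the signs of finitely many polynomials in $(\eps,\sigma)$, whose coefficients $c_\nu(J)$ are polynomials in $J$. Let $\Delta$ be the product of those functions $c_\nu(J(x))$ that do not vanish identically on $\Omega$. It is analytic and not identically zero.

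Let $X'\subseteq\Omega$ be a compact connected set on which $\Delta$ does not vanish. Then $J(X')$ lies in a compact semialgebraic set $\mathcal K$ on which each $c_\nu$ is either zero or of constant nonzero sign. For $w\in\R^n$, write $\eps^w=(\eps^{w_1},\dots,\eps^{w_n})$.

\begin{lemma}\label{lem:trop}
There is a nonempty finite union $\Gamma\subseteq[0,\infty)^n$ of closed rational polyhedra such that, uniformly in $J\in\mathcal K$:
\begin{itemize}
\item[(a)] if $(J,\eps,\eps^w)\in\mathcal A$, then $\dist(w,\Gamma)\le C/L$;
\item[(b)] for each $w\in\Gamma$ there is $c>0$ with $(J,\eps,c\,\eps^w)\in\mathcal A$ for all small $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
At $\sigma=\eps^w$, the monomials describing $\mathcal A$ take the form $\eps^{a+b\cdot w}$. Consider the finitely many hyperplanes $a+b\cdot w=a'+b'\cdot w$ with $b\ne b'$. Suppose that $w$ is at distance at least $C_0/L$ from all of them, with $C_0$ large. Then each of the polynomials that is nonzero on $\mathcal K$ has the sign of its dominant term, so membership in $\mathcal A$ depends only on the chamber of the arrangement containing $w$. Let $\Gamma$ be the union of the closures of the chambers for which membership holds. It lies in $[0,\infty)^n$ because $\sigma\le1$ on $\mathcal A$.

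For (a), fix a vector $\zeta$ with positive entries that is parallel to none of the hyperplanes. Membership persists along $w+s\zeta$ for $s\ge0$. The values of $s$ for which this point is within $C_0/L$ of a hyperplane have total length $O(1/L)$, which proves (a). Since membership holds for small enough $\sigma$, the set $\Gamma$ is nonempty.

For (b), let $w^\circ$ lie in one of the selected chambers whose closure contains $w$. For a large constant $C_1$, the point $w+(C_1/L)(w^\circ-w)$ lies in that chamber, at distance at least $C_0/L$ from the hyperplanes. The corresponding $\sigma$ is at least $c\,\eps^w$ in each entry.
\end{proof}

Let $\gamma$ be the minimum of $\sum_iw_i$ on $\Gamma$. Among the minimizers, choose $w^*$ of least Euclidean norm. It is the point of a rational polyhedron nearest to the origin, so it is rational. Call $T$ {\it $K$-optimal} for $(J,\eps)$ if $T=R\diag\eps^{w^*}$ with $R$ orthogonal, and $e(J,T)\le K\eps$. The choice of $w^*$ makes the corresponding ellipsoid unique up to a constant factor.

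\begin{lemma}\label{lem:unique}
For each $K$ there is $C$ such that $\|T^{-1}T'\|\le C$ whenever $J\in\mathcal K$ and $T,T'$ are $K$-optimal for $(J,\eps)$.
\end{lemma}

\begin{proof}
Take a singular value decomposition $T^{-1}T'=R_1DR_2$ and put $T_s=TR_1D^s$. Both $e(J,T_s)^2$ and $\|T_s\|_F^2$ are sums of exponentials in $s$ with nonnegative coefficients, hence convex. So $e(J,T_{1/2})\le K\eps$ and $\|T_{1/2}\|\le\sqrt n$. Also $|\det T_{1/2}|=\eps^\gamma$.

Let $\eps^w$ be the singular values of $T_{1/2}$, so that $\sum_iw_i=\gamma$. Lemma~\ref{lem:trop}(a), applied to a constant multiple of $T_{1/2}$, gives $\dist(w,\Gamma)=O(1/L)$. Thus $w$ stays bounded, and its limit points as $\eps\to0$ minimize the sum on $\Gamma$. It follows that $\|w\|\ge\|w^*\|-o(1)$, uniformly in $J,T,T'$.

For positive definite $P,P'$, let $\varrho(P,P')$ be the Euclidean norm of the vector of logarithms of the eigenvalues of $P^{-1}P'$. The semiparallelogram law~\cite[\S6.1]{Bhatia} states that their geometric mean $Q$ satisfies
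$$
\varrho(Q,\mathrm{Id})^2\le\tfrac12\varrho(P,\mathrm{Id})^2+\tfrac12\varrho(P',\mathrm{Id})^2-\tfrac14\varrho(P,P')^2 .
$$
For $P=TT^\top$ and $P'=T'T'^\top$, we have $Q=T_{1/2}T_{1/2}^\top$. The law gives
$$
\|\log D\|_F^2\le4L^2\big(\|w^*\|^2-\|w\|^2\big)=o(L^2).
$$
Let $M(\eps)$ be the supremum of $1$ and of $\|T^{-1}T'\|$ over all admissible $J,T,T'$. We have shown that $M(\eps)=\eps^{-o(1)}$. Since $w^*$ is rational, $M$ is semialgebraic, and so it is asymptotic to a constant times a power of $\eps$~\cite{BCR}. That power is zero, and $M$ is bounded near $0$.
\end{proof}

\subsection{Construction of the triangulation}

A cover can be turned into a triangulation at constant cost when each of its members meets few others.

\begin{lemma}\label{lem:tri}
Suppose that $X$ is covered by $N$ parallelepipeds $\Pi_1,\dots,\Pi_N$, each meeting at most $b$ of them. Then $X$ has a triangulation with at most $C(X,b)N$ simplices, each contained in some $\Pi_i$.
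\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of facet hyperplanes of the polytopes forming $X$. Cut $\Pi_i$ by $\mathcal H$ and by the facet hyperplanes of the $\Pi_j$ that meet it. Keep the full-dimensional closed pieces that lie in $X$ and in no $\Pi_j$ with $j<i$. These {\it tiles} form a convex partition of $X$ of size $O(N)$. Each has boundedly many faces and meets boundedly many tiles.

For $x\in X$ and a tile $P\ni x$, let $P_x$ be the smallest face of $P$ containing $x$. Let the {\it cell} $E(x)$ be the intersection of the relative interiors of these faces. It is a relatively open convex polytope with closure $\bigcap_PP_x$.

If $y\in E(x)$, every tile containing $x$ has the same tangent cone at $y$ as at $x$. So does $X$, because $x$ and $y$ have the same position relative to each hyperplane of $\mathcal H$. These tiles therefore fill a neighborhood of $y$ in $X$, no other tile contains $y$, and $E(y)=E(x)$. Hence the cells partition $X$. If $y\in\overline{E(x)}$, then $P_y\subseteq P_x$ for all $P\ni x$, so $E(y)\subseteq\overline{E(x)}$. The relative boundary of a cell is thus a union of cells of lower dimension.

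Triangulate the cells in order of increasing dimension, coning the triangulated boundary of each from a point of the cell. The result is a triangulation of $X$, with boundedly many simplices in each tile.
\end{proof}

\begin{theorem}\label{th:analytic}
Let $f,g$ be real analytic near the closure of a bounded connected open set $\Omega$. There is an analytic function $\Delta\not\equiv0$ on $\Omega$ such that, for every state domain $X\subseteq\Omega$ on which $\Delta$ does not vanish,
$$
\Ntri(\eps)\le C\,\Ncov(\eps),
$$
where $C$ depends on the system and on $X$.
\end{theorem}

\begin{proof}
Both numbers are additive over the components of $X$, so we may assume $X$ connected. Apply the preceding subsection to a compact connected neighborhood $X'$ of $X$ on which $\Delta\neq0$.

An $\eps$-flat simplex $S\subseteq X$ contains an ellipsoid $x+T\B$ with $\|T\|\le r_0$ and $\vol S\le C|\det T|$. By Lemma~\ref{lem:jet}(a), and Lemma~\ref{lem:trop}(a) applied to a constant multiple of $T$, we have $|\det T|\le C\eps^\gamma$. Hence $\Ncov(\eps)\ge c\,\eps^{-\gamma}$.

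By Lemma~\ref{lem:trop}(b), there is a constant $K$ such that every $x\in X'$ has a $K$-optimal matrix $T(x)$ for $(J(x),\eps)$. Put $\|y\|_x=\|T(x)^{-1}y\|_\infty$ and $\Pi(x)=\{y\mid\|y-x\|_x\le t\}$, with $t$ a small constant. For $x\in X$, the set $\Pi(x)$ lies in $X'$, since $\|T(x)\|\le1$. Lemma~\ref{lem:jet}(b), applied to $r_0T(x)$, shows that $\Pi(x)$ is $C\eps$-flat. It also shows that $T(x)$ is $K'$-optimal for $(J(x'),\eps)$ for all $x'\in\Pi(x)$, with $K'\ge K$ constant. By Lemma~\ref{lem:unique}, the norms $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ then agree within a constant factor $C_1$.

Choose points $x_1,x_2,\ldots\in X$, each outside the sets $\Pi(x_j)$ already chosen, for as long as possible. Fix $i$. If $\Pi(x_j)$ meets $\Pi(x_i)$, the norms at $x_i$ and $x_j$ agree within a factor $C_1^2$. In the norm at $x_i$, all such points $x_j$ are within $(1+C_1^2)t$ of $x_i$ and more than $t/C_1^2$ apart. Their number is therefore at most a constant $b$.

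Each $\Pi(x_i)$ has volume $(2t)^n\eps^\gamma$, and no point of $X'$ lies in more than $b$ of them. So the process stops after $O(\eps^{-\gamma})$ steps, with $X$ covered. Lemma~\ref{lem:tri} gives $\Ntri(C\eps)=O(\eps^{-\gamma})$, and rescaling $\eps$ completes the proof.
\end{proof}

\section{Example}

The results above concern accuracy over the whole domain, which a given control problem need not require. We now give a problem that does require it. The hybrid controllers of~\cite[Definition 2.1]{GM} may have overlapping domains, and only the synthesis procedure imposes a triangulation. The example shows what the procedure can lose by doing so.

Take $\Phi=\Phi_2$ with a $\mathcal C^\infty$ step, so that $0\le\Phi\le\frac14$. Consider
$$
\dot x=0,\qquad \dot z_1=\eps+\Phi(x)-u-z_1,\qquad \dot z_2=\eps-\Phi(x)+u-z_2,
$$
with $(x,z)\in X=[0,1]^n\times[0,1]^2$ and $u\in[-1,1]$. The drift is bounded in $\mathcal C^2$ independently of $\eps$, and the input matrix is constant. The initial and target sets are both $X$, so the task is to respect the state constraints forever.

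\begin{proposition}
This problem is solved by a hybrid controller with $O(\eps^{-k-1})$ modes, each using an affine feedback on the product of a simplex and a square. The procedure of~\cite[Section 5]{GM} can succeed only on triangulations with at least $c\,\eps^{-n/2}L^{-n-2}$ simplices. This holds for every hybridization, and for every union $X_T'$ of simplices that the procedure renders invariant.
\end{proposition}

\begin{proof}
Proposition~\ref{pro:upper}(a) gives $O(\eps^{-k-1})$ simplices $S_p$ covering $[0,1]^n$ and affine functions $h_p$ within $\eps$ of $\Phi$ on $S_p$. Use one mode for each $p$, with domain $S_p\times[0,1]^2$ and feedback $h_p(x)$, and no transitions. In this mode $\dot z_i+z_i\in[0,2\eps]$, so the domain is invariant.

Conversely, suppose that the procedure succeeds. Its triangulation induces a triangulation of the face $\{z=0\}$, with no more maximal simplices than it has itself. Let $\tau$ be one of these. We claim that some affine feedback $h$ gives $\dot z_1\ge0$ and $\dot z_2\ge0$ on $\tau$.

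If $\tau\subseteq X_T'$, the invariance controller does so. Otherwise, among the simplices containing $\tau$, let $S$ be one that~\cite[Algorithm 5.4]{GM} accepts at the earliest iteration. Such a simplex exists because all initial states are covered. The two facets of $S$ containing $\tau$ belong to no earlier simplex, so the feedback $h$ of $S$ blocks them for all disturbances. On $\tau$, the true closed-loop velocity therefore lies in the wedge defined by these two facets. This wedge is contained in $\{z_1\ge0,\ z_2\ge0\}$, which proves the claim.

At $z=0$, the two inequalities say that $|h-\Phi|\le\eps$. The bound follows from Proposition~\ref{pro:lower}.
\end{proof}

\section{Conclusion}

We have shown that, under the smoothness assumptions of~\cite{GM}, requiring a triangulation can raise the exponent of the size of a hybridization from $O(\sqrt n)$ to its largest possible value $n$. A loss of the same kind can affect the synthesized controller. For analytic systems, away from a proper analytic subset, the loss is a constant factor.

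Three questions remain open. First, the ratio of the two exponents in our bounds is at most of order $\sqrt n$, and we do not know whether a larger ratio is possible. Second, the bound of Theorem~\ref{th:gap}(ii) weakens as $r$ grows, and we do not know whether the exponents can differ for a $\mathcal C^\infty$ system. Third, Theorem~\ref{th:analytic} says nothing about domains that meet the zeros of $\Delta$.

\end{document}
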